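\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\OPT}{C^*_{\max}}
\newcommand{\dist}{\mathrm{dist}}

\title{An efficient approximation scheme for the proportionate mixed shop\\ with an arbitrary number of machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixed shop, the flow-shop jobs visit the machines in one common order and the open-shop jobs visit them in any order.
The shop is proportionate if each job takes the same time on every machine.
Approximation algorithms for its makespan have been developed for three machines, and the known approximation schemes require the number $m$ of machines to be fixed.
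We show that the problem $M \mid prpt \mid C_{\max}$, in which $m$ is part of the input, admits an efficient polynomial-time approximation scheme (EPTAS).
We also prove that the worst-case ratio of the optimal makespan to the standard lower bound converges to exactly $31/27$ as $m \to \infty$.
On the negative side, when $m$ is part of the input the problem is strongly NP-hard even with a single open-shop job.
Hence the scheme cannot be made fully polynomial unless P $=$ NP.
\end{abstract}

\section{Introduction}

This paper concerns the proportionate mixed shop with an arbitrary number of machines, written $M \mid prpt \mid C_{\max}$ in the three-field notation \cite{GLL79}.
The input specifies $m \ge 2$ machines $M_1, \ldots, M_m$ and $n$ jobs, divided into a set $\F$ of \emph{flow-shop jobs} and a set $\cO$ of \emph{open-shop jobs}.
Every job has one non-preemptive operation on each machine.
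All the operations of a job $J_j$ have the same positive length, called its \emph{size}, which is $p_j$ for $J_j \in \F$ and $q_j$ for $J_j \in \cO$.
A flow-shop job visits $M_1, \ldots, M_m$ in this order, whereas the route of an open-shop job is chosen by the scheduler.
Two operations may not overlap if they share a machine or a job, and different machines may process the jobs in different orders.
The goal is to minimize the makespan.

The two-machine mixed shop is solvable in polynomial time even for arbitrary processing times \cite{MIN85,Str91}; see \cite{SSW00} for a survey of mixed shops.
The proportionate flow shop is also solvable in polynomial time \cite{CT81}, but the proportionate open shop is NP-hard on three machines \cite{LB87}.
Sevastyanov \cite{Sev19} solved the latter problem in pseudo-polynomial time.
He also showed that a proportionate open shop on $m$ machines can be scheduled without idle time once the machine load is at least $2m-2$ times the largest size.

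Work on the proportionate mixed shop has concentrated on $m = 3$.
Koulamas and Kyparisis \cite{KK15} gave a $5/3$-approximation algorithm.
Liu et al.\ \cite{Liu18}, whose paper is our starting point, lowered the ratio to $4/3$.
They gave a fully polynomial-time approximation scheme (FPTAS) when a largest job is a flow-shop job, and another when there is only one open-shop job, a case they proved to be NP-hard.
Ni and Chen \cite{NC20} continued the study of the three-machine problems.

For every \emph{fixed} $m$, approximation schemes are known even without proportionality.
They cover open shops \cite{SW98}, flow shops \cite{Hal98}, and job shops and dag shops with a bounded number of operations per job \cite{JSS03}; the last class contains the mixed shop.
None of these schemes is polynomial when $m$ is part of the input, and for general processing times this is unavoidable.
Unless P $=$ NP, neither the flow shop nor the open shop can then be approximated within a ratio below $5/4$ \cite{Wil97}.
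Ma et al.\ \cite{Ma26} recently raised these two bounds to $\Omega(\log m)$ and $4/3$, respectively.
For $M \mid prpt \mid C_{\max}$ we know of no earlier guarantee better than the immediate ratio of $2$.

We settle the approximability of this problem with the following results.
\begin{itemize}
\item $M \mid prpt \mid C_{\max}$ admits an EPTAS, that is, a deterministic $(1+\eps)$-approximation algorithm whose running time is a function of $\eps$ alone times a fixed polynomial in the input length (Theorem~\ref{thm:main}).
\item The supremum, over the $m$-machine instances, of the ratio of the optimum to the standard lower bound tends to $31/27$ as $m \to \infty$ (Theorem~\ref{thm:gap}).
In particular, no approximation scheme can be analyzed against that bound alone.
\item With $m$ part of the input, the problem is strongly NP-hard even if $|\cO| = 1$, so it has no FPTAS unless P $=$ NP (Theorem~\ref{thm:hard}).
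\end{itemize}

The difficulty with many machines is that every operation is short, while a job may still need the entire time horizon.
The usual rounding of a fluid schedule \cite{BS02} loses at least the total length of a job, which here can be as large as the optimum.
Moreover, flow-shop jobs of different sizes travel at different speeds and may overtake one another.
We show that one simple inequality captures the cost of overtaking up to a negligible error.
Consequently a list of schedules, whose length does not depend on $m$ or $n$, approximates the machine workloads of \emph{every} schedule of $\F$ within a given horizon.
Small delays then spread out the idle time so that the open-shop jobs can use it.

The paper is organized as follows.
Section 2 contains the notation and the lower bound.
Section 3 treats a bounded number of machines.
Section 4 constructs the list of schedules for $\F$, and Section 5 adds the open-shop jobs and completes the EPTAS.
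The limit $31/27$ is established in Section 6 and the strong NP-hardness in Section 7.
Section 8 closes with some remarks.

\section{Preliminaries}

For $\X \subseteq \F$, let $P(\X)$ be the total size of $\X$.
Put $P = P(\F)$, and let $Q$ be the total size of $\cO$.
The largest sizes in $\F$ and $\cO$ are $p_{\max}$ and $q_{\max}$, taken to be zero for an empty set.
We write $S_j^i$ for the start time of $J_j$ on $M_i$, $\OPT$ for the optimal makespan, and $x_+$ for $\max\{x, 0\}$.
A \emph{flow schedule} is a feasible schedule of $\F$ alone.
A \emph{busy period} of a machine is a maximal interval during which it works.
Throughout, $1/\eps$ is an integer and $\eps \le 1/100$.

\begin{lemma}\label{lem:overtake}
Consider a feasible schedule, a job $J_j \in \F$ and indices $i < i'$.
Let $\X$ be the set of flow-shop jobs that follow $J_j$ on $M_i$ and precede it on $M_{i'}$.
Then
\[ S_j^{i'} - S_j^{i} \ge (i'-i)p_j + P(\X). \]
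\end{lemma}
\begin{proof}
For each job of $\X$ choose $g$, with $i \le g < i'$, such that the job follows $J_j$ on $M_g$ and precedes it on $M_{g+1}$.
Its operation on $M_{g+1}$ lies in the interval $[S_j^g + p_j, S_j^{g+1}]$.
The operations that correspond to the same $g$ are disjoint, because they share a machine.
Summing the lengths of these intervals over $g$ gives the inequality.
\end{proof}

Take $i = 1$ and $i' = m$.
Every other flow-shop job precedes $J_j$ on $M_1$, follows it on $M_m$, or belongs to $\X$, so the makespan is at least $P + (m-1)p_j$.
This gives the $m$-machine form of the standard lower bound \cite{CT81,KK15,Liu18}:
\begin{equation}\label{eq:lb}
\OPT \ \ge\ \LB := \max\{P + Q,\ \ m q_{\max},\ \ P + (m-1)p_{\max}\}.
\end{equation}

We use three more elementary facts. Part (b) is due to Racsm\'any; see \cite{BF82}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Jobs of total size $L$, each of size at most $z$, can be scheduled within time $L + (m-1)z$. In particular, $\OPT \le 2\,\LB$.
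\item[(b)] A set of operations of open-shop jobs, with total length at most $L_1$ on each machine and at most $L_2$ for each job, can be scheduled greedily within time $L_1 + L_2$.
\item[(c)] Let $\psi$ be continuous, with $\psi(0) = 0$ and $\psi(t') - \psi(t) \ge t' - t$ for $t' \ge t$.
\emph{Stretch} a feasible schedule of makespan at most $T$ by replacing each start time $S$ with $\psi(S)$.
The result is feasible and has makespan at most $\psi(T)$.
If all sizes are at most $z$, then for every interval $I$ the new work of a machine during $\psi(I)$ exceeds its old work during $I$ by at most $2z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), process the jobs consecutively in a common order, with $M_i$ starting at time $(i-1)z$.
For (b), start an operation whenever both its machine and its job are available.
Until the last-finishing operation starts, either its machine or its job is busy at every moment.
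In (c), the differences between start times do not decrease, and $\psi(S) + p \le \psi(S+p)$.
The operations of a machine that start in $\psi(I)$ originally started in $I$, and all but the last of them lay inside $I$.
At most one further operation meets $\psi(I)$.
\end{proof}

\section{A scheme for the case where $m$ is bounded}

A scheme for this case follows from \cite{JSS03}.
Proportionality allows a short direct proof, which we include for completeness.
It uses the division into large, medium and small jobs from \cite{SW98}.

Scale the sizes so that $\LB = 1/2$, and hence $1/2 \le \OPT \le 1$.
Put $Z = m^2/\eps$ and $\rho_0 = \eps/m$, and define
\[
\mu_k = \frac{\eps\rho_k}{3Zm+4}, \qquad R_k = 2(2/\mu_k)^m, \qquad \rho_{k+1} = \mu_k/R_k, \qquad \rho_* = \rho_{1/\eps}.
\]
The algorithm $A(\eps)$ repeatedly merges two jobs of the same kind (flow-shop or open-shop), both of size at most $\rho_*/2$, into one job whose size is their sum.
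At most $2 + 1/\rho_*$ jobs remain.
It solves the merged instance exactly by enumerating all processing orders, and then splits the merged operations into their constituents.

\begin{theorem}\label{thm:few}
The algorithm $A(\eps)$ is a $(1+10\eps)$-approximation algorithm.
It takes $f(m,\eps) + O(nm)$ arithmetic operations, for a computable function $f$.
\end{theorem}
\begin{proof}
We exhibit a short schedule for the merged instance.
Choose $k < 1/\eps$ such that the \emph{medium} jobs, those with size in $(\rho_{k+1}, \rho_k]$, have total size at most $\eps$.
Call the jobs above this range \emph{large} and those below it \emph{small}, and write $\mu = \mu_k$.
Merging involves only small jobs and produces only small jobs.

Delete the medium jobs from an optimal schedule of the original instance, and multiply all start times by $1+\eps$.
The \emph{label} of an operation is its new start time rounded down to a multiple of $\mu$.
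The \emph{type} of a small job consists of its kind and its $m$ labels, so there are at most $R_k$ types.
Distribute the small jobs of the merged instance greedily among the occurring types of their kind, so that the total size of each type grows by at most $\rho_{k+1}$.
The total growth is at most $\mu$.

On each machine, process the operations in order of label, as early as possible but not before their labels.
At most one large operation carries any given label, and it goes last among the operations with that label.
We claim that a small operation with label $r$ ends by time $r + 3\mu$, and that a large one starts by this time.
Go back from this operation to the last one, possibly itself, that starts exactly at its label, say $r'$.
The work to be done from time $r'$ on consists of small operations with labels in $[r', r]$ and large operations with labels in $[r', r)$.
In the stretched optimal schedule, all operations of this description lie in $[r', r + 2\mu]$.
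For the large ones, this holds because they precede an operation with label $r$.
The redistribution adds at most $\mu$, which proves the claim.

Now delay each machine $M_i$ by $3c\mu i$, for some $c \in \{1, \ldots, Z\}$.
After stretching, consecutive operations of a large job were at least $\eps\rho_k = (3Zm+4)\mu$ apart.
Each has since moved by between $-\mu$ and $(3Zm+3)\mu$, so the large jobs are feasibly scheduled.
A small job with labels $r_1, \ldots, r_m$ is processed on $M_i$ within the window of length $3\mu$ that starts at $r_i + 3c\mu i$.
For a flow-shop job the labels are non-decreasing, so these windows are disjoint and correctly ordered.
For an open-shop job, the windows on $M_i$ and $M_{i'}$ overlap only if $|r_i - r_{i'} + 3c\mu(i-i')| < 3\mu$.
This holds for at most two values of $c$ per pair of machines, and so for fewer than $m^2 = \eps Z$ values in all.
Hence for some $c$ the jobs with overlapping windows have total size at most $\eps$.

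Remove these jobs and append them, together with the medium jobs, using Lemma~\ref{lem:basic}(a).
This takes time at most $3\eps$.
The makespan is at most $(1+\eps)\OPT + \eps + 3\eps \le (1+10\eps)\OPT$.
\end{proof}

\section{A short list of schedules for the flow-shop jobs}

In this section all sizes are at most $1/m$.
For a flow schedule $\pi$, let $h_i^\pi(t)$ be the amount of work done by $M_i$ up to time $t$.
We compare flow schedules using
\[
\dist(\pi, \sigma) = \frac1m \sum_{i=1}^m \max_t |h_i^\pi(t) - h_i^\sigma(t)|.
\]
Our aim is to approximate all flow schedules of makespan at most $1$ by a list of bounded length.

\subsection{Scheduling trains of jobs}

A \emph{train} $c$ is a possibly empty set of flow-shop jobs, together with a \emph{pace} $v_c > 0$ and a \emph{length} $w_c$.
Each of its jobs has size at most $v_c$, and their total size is at most $w_c - 1/m$.
The next lemma says that, for trains, the necessary condition of Lemma~\ref{lem:overtake} is also sufficient.
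Its proof removes a train and closes up the time that it occupied, much as one contracts hard rods on a line.

\begin{lemma}\label{lem:trains}
Consider $k \ge 2$ consecutive machines and a set of disjoint trains.
Suppose that each train $c$ is given times $\alpha_c, \beta_c \ge 0$ such that
\begin{enumerate}
\item[(i)] the intervals $[\alpha_c, \alpha_c + w_c)$ are pairwise disjoint, and so are the intervals $[\beta_c, \beta_c + w_c)$;
\item[(ii)] $\beta_c - \alpha_c \ge (k-1)v_c + \sum \{w_d : \alpha_d > \alpha_c,\ \beta_d < \beta_c\}$ for every $c$.
\end{enumerate}
Then one can construct in polynomial time a feasible schedule on these machines in which each train $c$ is processed within $[\alpha_c, \alpha_c + w_c]$ on the first machine and within $[\beta_c, \beta_c + w_c]$ on the last.
The number of busy periods of each machine is at most twice the number of trains.
\end{lemma}
\begin{proof}
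Number the machines $1, \ldots, k$ and put $s_c = (\beta_c - \alpha_c)/(k-1)$.
We use induction on the number of trains, and prove in addition that
\begin{equation}\label{eq:slope}
S_j^{i+1} - S_j^i \ge \min_c s_c \qquad \mbox{for every job $J_j$ and every $i < k$.}
\end{equation}
There is nothing to prove if there are no trains.

Let $c$ minimize $s_c$, and remove it.
Subtract $w_c$ from each $\alpha_d > \alpha_c$ and from each $\beta_d > \beta_c$, and call the resulting times $\alpha'_d$ and $\beta'_d$.
Condition (i) and both orders of the trains are preserved.
By the choice of $c$, no train $d$ has $\alpha_d > \alpha_c$ and $\beta_d < \beta_c$.
If $\alpha_d < \alpha_c$ and $\beta_d > \beta_c$, then both sides of (ii) for $d$ decrease by $w_c$, and $\beta'_d - \alpha'_d \ge \beta_c - \alpha_c$ because $\beta'_d \ge \beta_c$.
For every other $d$, neither side of (ii) changes.
By induction, the remaining trains therefore have a schedule for the times $\alpha', \beta'$ in which all the differences $S_j^{i+1} - S_j^i$ are at least $s_c$.

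Put $t_i = \alpha_c + (i-1)s_c$.
On each machine $i$, delay by $w_c$ every operation that starts at or after $t_i$.
For every job, $S_j^i - t_i$ is non-decreasing in $i$.
Thus a job that is delayed on one machine is delayed on all later machines, and feasibility and Eq.~(\ref{eq:slope}) are preserved.
Machine $i$ is now idle during $[t_i + 1/m, t_i + w_c)$.
Process the jobs of $c$ consecutively from time $t_i + 1/m$, in the same order on all machines.
Their start times on consecutive machines differ by $s_c \ge v_c$, so the schedule is feasible and satisfies Eq.~(\ref{eq:slope}).

On the first machine $t_1 = \alpha_c$.
A train $d$ with $\alpha_d < \alpha_c$ ends there by time $\alpha_c$ and is not delayed.
A train $d$ with $\alpha_d > \alpha_c$ has $\alpha'_d \ge \alpha_c$ and is delayed as a whole.
So every train is in its required interval.
The same argument applies to the last machine, where $t_k = \beta_c$.
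Finally, on each machine the insertion splits at most one busy period and creates at most one more.
\end{proof}

\subsection{Constructing the list}

Let $1/\delta$ be a positive integer, and put
\begin{equation}\label{eq:net}
K = 16/\delta^2, \qquad \mu = K^{-2}, \qquad R = \mu^{-(2K+1)}, \qquad \omega = \mu/(3R).
\end{equation}
Assume that $m \ge 1/\omega$.
Divide the machines into $K$ \emph{blocks} of consecutive machines, each containing at least $2$ and at most $2m/K$ machines.
A \emph{type} is a vector
\[
c = (v_c;\ r_c^1, z_c^1, \ldots, r_c^K, z_c^K), \qquad v_c \in \{\tfrac{\mu}{m}, \tfrac{2\mu}{m}, \ldots, \tfrac1m\}, \quad r_c^b, z_c^b \in \{0, \mu, \ldots, 1-\mu\}.
\]
There are $R$ types, and we fix a numbering of them.
Given a number $w_c \in \{0, \omega, \ldots, 1 + 3\omega\}$ for each type, the following procedure {\sc Proc}$(w)$ tries to build a flow schedule.

\begin{enumerate}
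\item For each type $c$ with $w_c > 0$, create a train of pace $v_c$ and length $w_c$.
Load the jobs with size in $(v - \mu/m, v]$ into the trains of pace $v$, one train after another.
Move on from a train $c$ when the next job would raise its content above $w_c - \omega$.
\item In each block $b$, list the trains in lexicographic order of $(r_c^b, z_c^b, c)$.
Place their intervals $[\alpha_c, \alpha_c + w_c)$ in this order, without overlap and as early as possible subject to $\alpha_c \ge r_c^b$.
Likewise, place the intervals $[\beta_c, \beta_c + w_c)$ in lexicographic order of $(z_c^b, r_c^b, c)$, subject to $\beta_c \ge z_c^b + 6\mu$.
\item Schedule each block $b$ by Lemma~\ref{lem:trains}, and then delay the whole block by $9\mu(b-1)$.
\end{enumerate}
The procedure \emph{succeeds} if all jobs are loaded, condition (ii) holds in every block, and the result is a flow schedule of makespan at most $1 + \delta$.

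Let $\pi$ be any flow schedule of makespan at most $1$.
It gives each job a type $c$ as follows.
The pace $v_c$ is the size of the job rounded up to a multiple of $\mu/m$.
The numbers $r_c^b$ and $z_c^b$ are its start times on the first and the last machine of block $b$, rounded down to multiples of $\mu$.
Let $P_c$ be the total size of the jobs of type $c$.
Define $w = w(\pi)$ by $w_c = 0$ if $P_c = 0$, and otherwise let $w_c$ be the multiple of $\omega$ in $[P_c + 2\omega, P_c + 3\omega)$.
Then
\begin{equation}\label{eq:excess}
\sum_c (w_c - P_c) \le \mu.
\end{equation}

\begin{lemma}\label{lem:success}
The procedure succeeds on $w(\pi)$.
\end{lemma}
\begin{proof}
When Step 1 moves on from a train $c$, its content exceeds $w_c - 2\omega \ge P_c$.
Hence the trains of each pace suffice for all the jobs of that pace.

Fix a block with $k$ machines and omit its index. We claim that
\begin{equation}\label{eq:windows}
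r_c \le \alpha_c \le \alpha_c + w_c \le r_c + 3\mu, \qquad z_c + 6\mu \le \beta_c \le \beta_c + w_c \le z_c + 9\mu.
\end{equation}
In the first order, let $d$ be the last train up to and including $c$ with $\alpha_d = r_d$.
In $\pi$, the first machine of the block processes all the jobs of the types from $d$ to $c$ within $[r_d, r_c + 2\mu]$.
By Eq.~(\ref{eq:excess}), these trains have total length at most $r_c - r_d + 3\mu$.
They are placed consecutively from time $r_d$, which proves the first chain of inequalities.
The second is proved in the same way on the last machine.

Suppose that $\alpha_d > \alpha_c$ and $\beta_d < \beta_c$.
Then $r_d \ge r_c$ and $z_d \le z_c$.
Both inequalities are strict, since two trains that agree in one of these coordinates appear in the same order in both lists.
Fix a job $J_j$ of type $c$.
In $\pi$, every job of every such type $d$ follows $J_j$ on the first machine of the block and precedes it on the last.
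By Eq.~(\ref{eq:excess}), Lemma~\ref{lem:overtake} and Eq.~(\ref{eq:windows}), summing over these $d$ gives
\[
(k-1)v_c + \sum_d w_d \ \le\ (k-1)p_j + \sum_d P_d + 2\mu \ \le\ z_c - r_c + 3\mu \ \le\ \beta_c - \alpha_c.
\]
So condition (ii) holds.

After Step 3, train $c$ leaves block $b$ by time $z_c^b + 9\mu b$, and enters block $b+1$ no earlier than $r_c^{b+1} + 9\mu b$.
Since $r_c^{b+1} \ge z_c^b$, the schedule is feasible.
Its makespan is at most $1 + 9\mu K = 1 + 9/K \le 1 + \delta$.
\end{proof}

\begin{lemma}\label{lem:close}
The schedule $\sigma$ produced from $w(\pi)$ satisfies $\dist(\pi, \sigma) \le \delta$.
\end{lemma}
\begin{proof}
Let $P'_c$ be the total size loaded into train $c$.
Since $P'_c \le w_c$ and $\sum_c P'_c = \sum_c P_c$, Eq.~(\ref{eq:excess}) gives $\sum_c |P'_c - P_c| \le 2\mu$.

Let $M_i$ belong to block $b$, and put $g_i = h_i^\pi - h_i^\sigma$.
On $M_i$, both the jobs of type $c$ in $\pi$ and the jobs of train $c$ in $\sigma$ are processed within $[r_c^b, z_c^b + 9/K]$.
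Therefore
\[
|g_i(t)| \le 2\mu + \sum \{P_c : r_c^b \le t \le z_c^b + 9/K\}.
\]
The function $g_i$ vanishes outside $[0,2]$.
Also, $\sum_c P_c \le 1$, and $\sum_b (z_c^b - r_c^b) \le 1$ for every type that occurs.
Integrating and averaging over the machines, we obtain
\[
\frac1m \sum_i \int |g_i(t)|\,dt \ \le\ 4\mu + \frac9K + \frac2K \ \le\ \delta^2.
\]
Each $g_i$ is $1$-Lipschitz, so $\int |g_i| \ge (\max |g_i|)^2$.
The lemma follows by the Cauchy--Schwarz inequality.
\end{proof}

Let $\Sigma$ be the list of the outputs of all successful runs of {\sc Proc}. We have proved the following.

\begin{theorem}\label{thm:net}
Suppose that $m \ge 1/\omega$ and that all sizes are at most $1/m$.
The list $\Sigma$ contains at most $(1/\omega + 4)^R$ flow schedules.
Each has makespan at most $1 + \delta$ and at most $2R$ busy periods per machine.
Every flow schedule of makespan at most $1$ is within distance $\delta$ of a member of $\Sigma$.
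\end{theorem}

\section{An EPTAS for $M \mid prpt \mid C_{\max}$}

From now on, let
\[
\zeta = \eps^{17}, \qquad G = \zeta^{-2}, \qquad \delta = \zeta^{4G}.
\]
Define $K$, $R$ and $\omega$ by Eq.~(\ref{eq:net}), and put $m_0 = 1/\omega = 3RK^2$.
All these numbers depend on $\eps$ only.
We will round the following relaxation, in which the open-shop operations can be split freely.

\begin{definition}
Divide $[0,T)$ into $1/\delta$ intervals $I$ of equal length.
A \emph{relaxed schedule of length $T$} consists of a flow schedule $\pi$ of makespan at most $T$ and numbers $x_j(i,I) \ge 0$, for $J_j \in \cO$, such that
\begin{enumerate}
\item[(R1)] $\sum_I x_j(i,I) = q_j$ for all $j$ and $i$;
\item[(R2)] $\sum_i x_j(i,I) \le |I|$ for all $j$ and $I$;
\item[(R3)] the work of $M_i$ during $I$ in $\pi$, plus $\sum_j x_j(i,I)$, is at most $(1+\eps)|I|$ for all $i$ and $I$.
\end{enumerate}
\end{definition}

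An optimal schedule gives a relaxed schedule of any length $T \ge \OPT$.

In Sections 5.1--5.3 we assume that $m \ge m_0$ and that a relaxed schedule of length $T$ exists.
We scale time so that $T = 1 - 5\eps$.
Then all sizes are at most $1/m$, by the bound on the makespan of $\pi$ and by (R1) and (R2).
Also $P + Q \le 1 - 4\eps$, by (R1) and (R3).

\subsection{Classes of open-shop jobs}

Pack the open-shop jobs of size less than $\eps^2/m$ greedily into bundles of total size at most $\eps/m$.
All but one of the bundles have total size at least $(1-\eps)\eps/m$.
Treat each bundle as a single job of size $\hat q_0 = \eps/m$; these jobs form class $0$.
Round every other open-shop size up to a multiple of $\eps^3/m$, and create one class $s \ge 1$ for each such multiple $\hat q_s$ in $[\eps^2/m, 1/m]$.
There are at most $\kappa = \eps^{-3}$ classes in all.

Add $d_s$ dummy jobs of size $\hat q_s$ to class $s$, where $d_0 = m$ and $d_s = \lceil \eps^4 m \rceil$ for $s \ge 1$.
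The dummy jobs have total size at most $3\eps$.
Let $N_s$ be the number of jobs now in class $s$.
Let $W_s$ be the total size of its original jobs, before bundling or rounding, plus $d_s \hat q_s$.
Then
\begin{equation}\label{eq:classes}
(1-\eps)N_s\hat q_s \le W_s \le N_s \hat q_s, \qquad N_s \ge \eps^4 m, \qquad W_s \ge \eps^6, \qquad P + \sum_s W_s \le 1 - \eps.
\end{equation}
For $s = 0$, the first inequality holds because the $m \ge 1/\eps$ dummy jobs compensate for the one underfilled bundle.

An \emph{allocation} for a flow schedule is a family of step functions $y_s(i,t) \ge 0$, for $t \in [0,1)$, such that $\sum_s y_s(i,t) \le 1$, and all $y_s(i,t)$ vanish when $M_i$ is busy at time $t$.
Its \emph{defect} is $D_1 + D_2$, where
\[
D_1 = \frac1m \sum_s \sum_i \Big(W_s - \int_0^1 y_s(i,t)\,dt\Big)_+, \qquad
D_2 = \frac1m \sum_s \int_0^1 \Big(\sum_i y_s(i,t) - N_s\Big)_+ dt.
\]
Thus $D_1$ measures the work that is missing.
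The term $D_2$ measures how far a class is given more machines at one time than it has jobs.

\subsection{Spreading the idle time}

A small distance between two flow schedules does not guarantee that their idle time is equally useful.
If all machines alternate rapidly and simultaneously between work and rest, then an open-shop job can run only half of the time.
We remove such synchronization by random delays, a device that goes back to \cite{LMR94,SSW94}.
Here the delays must increase along the machines and must have a small total.
We choose their scale by an energy increment argument, as in the regularity lemma \cite{Sze78}.

Divide the machines into $G$ \emph{groups} of at most $2m/G$ consecutive machines.
Let $\Sigma^+$ consist of all schedules obtained from a member of $\Sigma$ by delaying each group $g$ by $\theta_g$, where $\theta_1 \le \cdots \le \theta_G$ are multiples of $\zeta/(2R)$ in $[0, \zeta)$.
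Then $|\Sigma^+| \le (2R)^G |\Sigma|$.
Every member of $\Sigma^+$ is a flow schedule with makespan at most $1 + \eps$ and with at most $2R$ busy periods per machine.

\begin{lemma}\label{lem:mix}
Some member of $\Sigma^+$ has an allocation of defect at most $\eps^{13}$.
\end{lemma}
\begin{proof}
Stretch the flow schedule $\pi$ of the relaxed schedule, and the intervals $I$, by the factor $1/(1-5\eps)$, keeping the numbers $x_j(i,I)$.
Now $\pi$ has makespan at most $1$, and the intervals have length $\delta$.
By Lemma~\ref{lem:basic}(c), the load in (R3) is at most
\begin{equation}\label{eq:slack}
(1+\eps)(1-5\eps)\delta + 2/m \le (1-3\eps)\delta.
\end{equation}

\emph{Choosing the scale.}
For a function $f(i,t)$ and $p \in \{1,2\}$, write $\|f\|_p^p = \frac1m \sum_i \int_0^1 |f(i,t)|^p\,dt$.
For every real $t$, let $a(i,t) = 1$ if $M_i$ is idle at time $t$ in $\pi$, and $a(i,t) = 0$ otherwise.
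For $0 \le r \le G$, obtain $a_r(i,\cdot)$ by averaging $a(i,\cdot)$ over each interval of the grid with spacing $\zeta^{4r}$.
The grids are nested, so the differences $a_{r+1} - a_r$ are mutually orthogonal, and $\sum_{r<G} \|a_{r+1} - a_r\|_2^2 \le 1$.
Hence some $r < G$ satisfies
\begin{equation}\label{eq:regular}
\|a_{r+1} - a_r\|_1 \le \|a_{r+1} - a_r\|_2 \le \zeta.
\end{equation}
Put $\Delta = \zeta^{4r}$ and $\lambda = \zeta^3\Delta$, and call the grid intervals of length $\Delta$ in $[0,1)$ \emph{phases}.
Note that $G\lambda = \zeta\Delta$ and $\delta \le \zeta^4\Delta = \zeta\lambda$.

For $t$ in a phase $\Phi$, define
\[
X_s(i,t) = d_s \hat q_s + \frac1\Delta \sum_{I \subseteq \Phi} \sum_j x_j(i,I),
\]
where $j$ ranges over the original jobs that went into class $s$. Then
\begin{equation}\label{eq:ideal}
\int_0^1 X_s(i,t)\,dt = W_s, \qquad \sum_s X_s(i,t) \le a_r(i,t), \qquad \sum_i X_s(i,t) \le N_s.
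\end{equation}
The first relation follows from (R1).
The second follows from Eq.~(\ref{eq:slack}), which also gives $a_r \ge 3\eps$.
For $s \ge 1$ the third follows from (R2) and $m\hat q_s \le 1$, and for $s = 0$ it follows from $X_0 \le 1$ and $N_0 \ge m$.

\emph{A random allocation.}
By Theorem~\ref{thm:net}, choose $\sigma \in \Sigma$ such that the numbers $e_i = \max_t |h_i^\pi(t) - h_i^\sigma(t)|$ have average at most $\delta$.
Let $b(i,t)$ be the indicator that $M_i$ is idle at time $t$ in $\sigma$.
Over any interval, the integrals of $a(i,\cdot)$ and $b(i,\cdot)$ differ by at most $2e_i$.

Choose the delays $\theta_g$ independently, with $\theta_g$ uniform on $[(g-1)\lambda, g\lambda)$.
They increase with $g$ and are less than $\zeta\Delta$.
Writing $g(i)$ for the group of $M_i$, put
\[
y_s(i,t) = \frac{X_s(i,t)}{a_r(i,t)}\; b(i, t - \theta_{g(i)}).
\]
The weights $X_s/a_r$ are not random, are constant on each phase, and have sum at most $1$ over $s$.
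In particular, $y$ is an allocation for the delayed schedule.

\emph{Bounding $D_1$.}
Over one phase, the integrals of $b(i, t - \theta_{g(i)})$ and $a_r(i,t)$ differ by at most $2e_i + \zeta\Delta$.
There are $1/\Delta$ phases, so Eq.~(\ref{eq:ideal}) gives $D_1 \le 2\delta/\Delta + \zeta \le 3\zeta$ for every outcome.

\emph{Bounding $D_2$.}
For fixed $s$ and $t$, the quantity $\frac1m\sum_i y_s(i,t)$ is a sum of $G$ independent terms, each in $[0, 2/G]$.
Its variance is at most $1/G$, so its expected absolute deviation from its mean is at most $\zeta$.
Let $(Af)(i,t) = \mathbb{E}\, f(i, t - \theta_{g(i)})$, which is an average of $f(i,\cdot)$ over a window of length $\lambda$.
The mean in question differs from $\frac1m \sum_i X_s(i,t) \le N_s/m$ by at most $\frac1m \sum_i (X_s/a_r)\,|Ab - a_r|$.
Summing over $s$ and integrating over $t$, we get
\[
\mathbb{E}\,D_2 \le \kappa\zeta + \|Ab - a_r\|_1.
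\]
We split the last norm into four terms.
\begin{itemize}
\item $\|Ab - Aa\|_1 \le 2\delta/\lambda \le 2\zeta$, by the choice of $\sigma$.
\item $\|Aa - Aa_{r+1}\|_1 \le 2\zeta^4\Delta/\lambda = 2\zeta$, since only the two fine grid intervals at the ends of a window contribute.
\item $\|Aa_{r+1} - Aa_r\|_1 \le \zeta$, by Eq.~(\ref{eq:regular}), since $A$ averages translates and $a_{r+1} - a_r$ vanishes outside $[0,1)$.
\item $\|Aa_r - a_r\|_1 \le \zeta$, since the two functions agree except in the first $\zeta\Delta$ time units of each phase.
\end{itemize}
Hence some outcome has defect at most $(\kappa + 9)\zeta$.

Finally, round its delays down to multiples of $\zeta/(2R)$, which gives a member of $\Sigma^+$.
Each machine has at most $2R$ busy periods, so at most $\zeta$ units of its idle time become busy.
Set $y$ to zero there.
The defect is then at most $(\kappa + 10)\zeta \le \eps^{13}$.
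\end{proof}

\subsection{Scheduling the open-shop jobs}

\begin{lemma}\label{lem:round}
If $\sigma \in \Sigma^+$ has an allocation of defect at most $\eps^{13}$, then $\sigma$ can be extended to a feasible schedule of all the jobs with makespan at most $1 + 10\eps$.
The extension is computed from $\sigma$ alone, in time polynomial in $m$, $1/\eps$ and the encoding lengths of $\sigma$ and the instance.
\end{lemma}
\begin{proof}
Divide $[0,1)$ into $H = \lfloor \eps m \rfloor$ \emph{columns} of length $u = 1/H$.
Then $1/(\eps m) \le u \le 2/(\eps m)$.
From $m \ge m_0$ and $\kappa \le R$ we get
\begin{equation}\label{eq:u}
(4R + 2\kappa)u \le \frac{4}{\eps K^2} \le \eps^{13}.
\end{equation}
A \emph{cell} is a pair of a machine and a column.
It is \emph{free} if the machine is idle in $\sigma$ throughout the column.
Each machine has at most $4R$ cells that are partly busy and partly idle.
By Eqs.~(\ref{eq:classes}) and (\ref{eq:u}), its free cells have total length at least $1 - P - 4Ru \ge \sum_s W_s$.

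\emph{Step 1: assigning cells to classes.}
Minimize the defect over the allocations that are constant on each free cell and zero on the other cells.
This is a linear program.
Its value is at most $\eps^{13} + 4Ru$: restricting the given allocation to the free cells costs at most $4Ru$, and averaging it over each cell costs nothing, by convexity.

Take an optimal solution, and fix the total of each class on each machine and in each column.
These are at most $\kappa(m+H)$ equations.
Each free cell contributes one more equation, which says that its variables and a slack variable sum to $1$.
Compute a basic non-negative solution of this system; it has the same defect.
Every free cell has a positive variable, so at most $\kappa(m+H)$ cells have more than one.
Emptying those cells adds at most $\kappa(m+H)u/m \le 2\kappa u$ to the defect.
Now each free cell is either empty or wholly assigned to one class, and the defect is at most $2\eps^{13}$.

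\emph{Step 2: correcting the machines and the columns.}
Give every class $s$ exactly $\lfloor W_s/u \rfloor$ cells on every machine, by first releasing surplus cells and then filling empty free cells.
There are enough free cells for this.
At most $mD_1/u$ cells are filled, and each adds at most $u/m$ to $D_2$.
So afterwards $D_2 \le 2\eps^{13}$.

Next, empty every column in which some class $s$ has more than $(1+\eps)N_s$ cells.
Such a column contributed at least $u\eps N_s/m \ge u\eps^5$ to $D_2$, so these columns have total length at most $2\eps^8$.
On \emph{every} machine, the remaining cells of class $s$ therefore have total length at most $W_s$ and at least
\[
W_s - u - 2\eps^8 \ge (1-\eps)W_s,
\]
where we used $W_s \ge \eps^6$.

\emph{Step 3: assigning time to jobs.}
Fix a class $s$.
In each column, mark $\lfloor u/\hat q_s \rfloor \ge (1-\eps)u/\hat q_s$ disjoint time \emph{slots} of length $\hat q_s$.
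Form a bipartite graph in which a machine is adjacent to a slot if the corresponding cell belongs to class $s$.
By Step 2 and Eq.~(\ref{eq:classes}), each machine has degree between $(1-\eps)^3 N_s \ge (1-3\eps)N_s$ and $N_s$.
Each slot has degree at most $N' = \lfloor (1+\eps)N_s \rfloor$.

By K\H{o}nig's edge colouring theorem, the edges can be partitioned into $N'$ matchings.
Exchanges along alternating paths make their cardinalities differ by at most one.
Each matching then has at least $m(1-3\eps)/(1+\eps) - 1 \ge (1-5\eps)m$ edges.
Give a different matching to each of the $N_s$ jobs.
For each edge of its matching, process the job on that machine in that slot.
No two operations conflict.
Each job misses at most $5\eps m$ machines.
Since at most $\eps N_s$ matchings are unused, each machine misses at most $4\eps N_s$ jobs of the class.

\emph{Step 4: completing the schedule.}
The missing operations have total length at most $5\eps$ for each job.
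By Eq.~(\ref{eq:classes}), they have total length at most $4\eps\sum_s N_s\hat q_s \le 4\eps$ on each machine.
Lemma~\ref{lem:basic}(b) schedules them within $[1+\eps, 1+10\eps]$.
Finally, delete the dummy jobs, unpack the bundles and restore the original sizes.
\end{proof}

\subsection{The algorithm $B(\eps)$}

Applying Lemma~\ref{lem:round} to every member of $\Sigma^+$, and using Lemma~\ref{lem:mix} together with $(1+10\eps)/(1-5\eps) \le 1 + 16\eps$, we obtain the following statement in the original time scale.

\begin{lemma}\label{lem:relaxed}
If $m \ge m_0$ and a relaxed schedule of length $T$ exists, then the construction above yields a feasible schedule of makespan at most $(1+16\eps)T$.
\end{lemma}

The construction needs to know $T$, but not the relaxed schedule itself.
Randomness was used only in the analysis.
The complete algorithm is summarized in Figure~\ref{fig:alg}.

\begin{figure}[ht]
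\begin{center}
\framebox{\begin{minipage}{5.6in}
{\sc Algorithm} $B(\eps)$:
\begin{enumerate}
\item If $m \ge n/\eps$, return the schedule of Lemma~\ref{lem:basic}(a).
\item If $m < m_0$, return the schedule produced by $A(\eps)$.
\item For each $T = (1 + k\eps)\LB$, $k = 0, 1, \ldots, 1/\eps$:
\begin{description}
\item[3.1.] Scale $T$ to $1 - 5\eps$, form the classes of open-shop jobs, and construct $\Sigma^+$.
\item[3.2.] Apply the procedure of Lemma~\ref{lem:round} to each member of $\Sigma^+$, and discard the runs that do not give a feasible schedule.
\end{description}
\item Return the shortest schedule found.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{An outline of the algorithm $B(\eps)$.\label{fig:alg}}
\end{figure}

\begin{theorem}\label{thm:main}
The algorithm $B(\eps)$ is a deterministic $(1+18\eps)$-approximation algorithm for $M \mid prpt \mid C_{\max}$.
Its running time is $f(\eps)$ times a fixed polynomial in the input length, for a computable function $f$.
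Hence the problem admits an EPTAS with $m$ part of the input.
\end{theorem}
\begin{proof}
Let $z$ be the largest size.
If $m \ge n/\eps$, the returned schedule has makespan at most $(n+m)z \le (1+\eps)\OPT$.
It is described by one job order and the offset $z$.
We may thus assume that $m < n/\eps$.
If $m < m_0$, Theorem~\ref{thm:few} applies, and $m_0$ depends only on $\eps$.

Otherwise, since $\LB \le \OPT \le 2\,\LB$, one of the values tried satisfies $\OPT \le T \le (1+\eps)\OPT$.
For this value, Lemma~\ref{lem:relaxed} gives a makespan of at most $(1+16\eps)(1+\eps)\OPT \le (1+18\eps)\OPT$.
The number of runs of {\sc Proc} and the cardinality of $\Sigma^+$ are bounded in terms of $\eps$ alone.
Each run of {\sc Proc}, and each application of Lemma~\ref{lem:round}, takes time polynomial in $R$, $m$ and the input length, with a degree independent of $\eps$.
\end{proof}

\section{The limiting ratio $31/27$}

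Let $\gamma_m$ be the supremum of $\OPT/\LB$ over all instances with $m$ machines.

\begin{lemma}\label{lem:gaplow}
For every $m \ge 3$, $\gamma_m \ge 31/27 - 1/m$.
\end{lemma}
\begin{proof}
Take $2m$ flow-shop jobs of size $1$ and $k = \lfloor m/3 \rfloor$ open-shop jobs of size $3$, so that $\LB = 3m$.
For $t = 1, \ldots, m-k$, only the first $t$ machines can process flow-shop jobs during $[t-1, t)$.
So at least $m-k-t$ machines are idle at each moment of this interval.
The symmetric statement holds in the last $m-k$ time units of the schedule, and the two periods are disjoint.
The total idle time is therefore at least $(m-k)(m-k-1)$, and
\[
\OPT \ge 2m + 3k + \frac{(m-k)(m-k-1)}{m} \ge \frac{31m}{9} - \frac83. \qedhere
\]
\end{proof}

For the matching upper bound, we slow the flow-shop jobs down whenever they occupy more than their average share of the machines.

\begin{lemma}\label{lem:gapup}
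If $m \ge m_0$ and $\LB = 1$, then there is a relaxed schedule of length $1 + (1-P)P^2$.
\end{lemma}
\begin{proof}
Put $\ell = 1 - P$.
By Eq.~(\ref{eq:lb}), we have $\ell > 0$, $Q \le \ell$, $q_{\max} \le 1/m$ and $p_{\max} \le \ell/(m-1)$.
Represent $M_i$ by the interval $U_i = [(i-1)/m, i/m]$, which contains the point $\xi_i = (i-1)/(m-1)$.
Processing $\F$ consecutively in a common order, starting at time $\ell\xi_i$ on $M_i$, gives a flow schedule $\pi_0$ of makespan at most $1$.

On the unit square, let $\phi(\xi, t)$ be the indicator of $\ell\xi \le t < \ell\xi + P$.
Then $\phi(\xi_i, \cdot)$ indicates when $M_i$ is busy in $\pi_0$.
Define
\[
o(t) = \int_0^1 \phi(\xi,t)\,d\xi = \frac{\min\{t,\, 1-t,\, P,\, \ell\}}{\ell}, \qquad e(t) = (o(t) - P)_+.
\]
We have $(P - o(t))_+ = (P - t/\ell)_+ + (P - (1-t)/\ell)_+$, whose integral is $\ell P^2$.
Since $\int_0^1 o = P$, it follows that $\int_0^1 e = \ell P^2$ as well.
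Let $\psi(t) = t + \int_0^t e$, and let $\pi$ be the schedule $\pi_0$ stretched by $\psi$.
Its makespan is at most $T = \psi(1) = 1 + \ell P^2$.

We share the unavoidable idle time equally among the machines by means of the function
\[
\iota(\xi,t) = \left\{\begin{array}{ll} P, & \mbox{if } t < \ell P\xi \mbox{ or } 1 - t < \ell P(1-\xi),\\ 0, & \mbox{otherwise.} \end{array}\right.
\]
The two triangles in this definition are disjoint, and $\phi$ vanishes on both.
Moreover, $\int_0^1 \iota\,dt = \ell P^2$ and $\int_0^1 \iota\,d\xi = (P - o(t))_+$.
Consequently $y = 1 + e - \phi - \iota$ is non-negative and satisfies
\begin{equation}\label{eq:marginals}
\int_0^1 y(\xi,t)\,dt = \ell \quad \mbox{for all } \xi, \qquad \int_0^1 y(\xi,t)\,d\xi = \ell \quad \mbox{for all } t.
\end{equation}
For each $J_j \in \cO$, put
\[
x_j(i,I) = \frac{m q_j}{\ell} \int_{U_i} \int_{\psi^{-1}(I)} y(\xi,t)\,dt\,d\xi.
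\]
Condition (R1) follows from the first identity in Eq.~(\ref{eq:marginals}).
The second gives $\sum_i x_j(i,I) = mq_j\,|\psi^{-1}(I)| \le |I|$, which is (R2).

For (R3), let $V = m\int_{U_i}\int_{\psi^{-1}(I)} \phi\,dt\,d\xi$.
Since $Q \le \ell$ and $y \le \psi' - \phi$, we have $\sum_j x_j(i,I) \le |I| - V$.
For $\xi \in U_i$, the function $\phi(\xi,\cdot)$ is a translate of $\phi(\xi_i,\cdot)$ by at most $1/m$.
So the work of $M_i$ during $\psi^{-1}(I)$ in $\pi_0$ is at most $V + 1/m$.
By Lemma~\ref{lem:basic}(c), its work during $I$ in $\pi$ is at most $V + 3/m$.
Condition (R3) follows, because $3/m \le \eps\delta \le \eps|I|$.
\end{proof}

\begin{theorem}\label{thm:gap}
$\lim_{m \to \infty} \gamma_m = 31/27$.
\end{theorem}
\begin{proof}
The maximum of $(1-P)P^2$ on $[0,1]$ is $4/27$.
By Lemmas~\ref{lem:gapup} and \ref{lem:relaxed}, for every $\eps$ we have $\gamma_m \le (1+16\eps) \cdot 31/27$ once $m \ge m_0$.
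Lemma~\ref{lem:gaplow} gives the matching lower bound.
\end{proof}

\section{Strong NP-hardness with a single open-shop job}

The following reduction extends the three-machine construction of Liu et al.\ \cite[Theorem 5.1]{Liu18}, in which the open-shop job splits the flow-shop jobs into two parts.
With more machines, the open-shop job is forced to travel against the flow, and it produces a nested sequence of such splits.

\begin{theorem}\label{thm:hard}
When $m$ is part of the input, $M \mid prpt \mid C_{\max}$ is strongly NP-hard even if $|\cO| = 1$.
Hence it admits no FPTAS unless P $=$ NP.
\end{theorem}
\begin{proof}
An instance of {\sc 3-Partition} consists of $3k$ integers, each strictly between $B/4$ and $B/2$, with sum $kB$.
The question is whether they can be divided into $k$ groups of sum $B$.
This problem is strongly NP-complete \cite{GJ79}, and we may assume that $k \ge 2$.

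Put $m = k+1$, $p = kB + 1$ and $q = kp + B$.
The flow-shop jobs are $k(k-1)$ \emph{big} jobs of size $p$ and $3k$ \emph{item} jobs whose sizes are the given integers.
Thus $P = k(q-p)$.
The only open-shop job has size $q$.
We show that $\OPT \le mq$ if and only if the required partition exists.
Write $L_i = (m-i)q - (i-1)p$.

Suppose that the partition exists.
Form $k$ batches, where batch $t$ contains the $t$-th group of items.
Add one big job to each of the first and last batches, and $k+1$ big jobs to each of the others.
This uses all the big jobs.
For $1 < i < m$, the first $m-i$ batches have total size
\[
(p + B) + (m-i-1)(q+p) = L_i.
\]
List the flow-shop jobs batch by batch.
Consider a job of batch $t$ whose predecessors in the list have total size $w$.
Start it on $M_i$ at time $w + (i-1)p$ if $t \le m-i$, and at time $w + (i-1)p + q$ otherwise.
Its start times on consecutive machines differ by at least $p$, and all the flow-shop jobs finish by time $P + kp + q = mq$.
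Each machine $M_i$ is left idle during $[(m-i)q, (m-i+1)q)$, and the open-shop job is processed there.

Conversely, consider a schedule of makespan at most $mq$.
Each machine is idle for exactly $mq - q - P = kp < q$ time units of $[0, mq]$.
The open-shop job is processed in each of the intervals $[(t-1)q, tq)$, $t = 1, \ldots, m$.
Suppose that it uses $M_i$ in the $t$-th interval and uses some $M_{i'}$ with $i' > i$ later.
By time $tq$, the machine $M_i$ has done at most $(t-1)q$ units of flow-shop work, and hence so has $M_{i'}$.
Then $M_{i'}$ has been idle for at least $q$ time units, which is impossible.
So the open-shop job visits $M_m, \ldots, M_1$ in this order, and starts on $M_i$ at time $(m-i)q$.

Let $\X_i$ be the set of flow-shop jobs that precede it on $M_i$.
A job of $\X_{i+1}$ finishes on $M_i$ before time $(m-i-1)q$, and so
\[
\F = \X_1 \supseteq \X_2 \supseteq \cdots \supseteq \X_m = \emptyset.
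\]
Fix $1 < i < m$.
We apply the last bound in Eq.~(\ref{eq:lb}) to $\X_i$ on $M_1, \ldots, M_i$, and to $\F \setminus \X_i$ on $M_i, \ldots, M_m$.
\begin{itemize}
\item If $\X_i$ contains a big job, then $P(\X_i) + (i-1)p \le (m-i)q$, that is, $P(\X_i) \le L_i$.
\item If $\F \setminus \X_i$ contains a big job, then $P - P(\X_i) + (m-i)p \le (i-1)q$, that is, $P(\X_i) \ge L_i$.
\end{itemize}
Both $L_i$ and $P - L_i$ are at least $q - (k-1)p = p + B$, which exceeds the total size $kB$ of the items.
At least one of the two sets contains a big job, and the corresponding inequality forces the other set to contain one too.
Hence $P(\X_i) = L_i \equiv (m-i)B \pmod p$.

Since $kB < p$, the items of $\X_i$ have total size exactly $(m-i)B$.
This also holds for $i = 1$ and $i = m$.
The items of the sets $\X_i \setminus \X_{i+1}$ therefore form the required partition.
All the sizes are polynomial in $k$ and $B$, so the problem is strongly NP-hard.
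The optimum is an integer bounded by a polynomial in the same quantities, so an FPTAS would imply P $=$ NP.
\end{proof}

\section{Concluding remarks}

We showed that the proportionate mixed shop admits an EPTAS when the number of machines is part of the input, and that in this setting it admits no FPTAS unless P $=$ NP.
We also determined that, as the number of machines grows, the worst-case ratio of the optimum to the standard lower bound tends to $31/27$.

The function $f(\eps)$ in Theorem~\ref{thm:main} is far too large for practical use, and a scheme with a singly exponential dependence on a power of $1/\eps$ would be of interest.
Our hardness proof uses a growing number of machines, so it does not decide whether an FPTAS exists for every fixed $m$.
We also do not know the values of $\gamma_m$ for individual $m \ge 3$.

\end{document}
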